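# Thompson Sampling for Influence Maximization with Node-Level Feedback and Standard Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A campaign on a social network usually reveals when each user becomes active, but not which neighbor was responsible. Under this node-level feedback, the known algorithms with $\tilde O(\sqrt T)$ regret over $T$ rounds need a pair oracle, which optimizes the seed set and the edge weights jointly over a confidence region. With a standard oracle, which takes one weight vector as input, the best known worst-case rate is $\tilde O(T^{2/3})$. Zhang, Chen, Sun and Zhang asked whether a standard oracle suffices for the square-root rate, and whether their assumption on the edge probabilities can be removed. We answer both questions affirmatively with an algorithm called Localized Thompson Sampling (LTS). On a graph with $n$ nodes and $m$ edges, given any standard exact or approximation oracle, LTS has $\tilde O(n^{3/2}m\sqrt T)$ regret in the independent cascade model and $\tilde O(n^2m\sqrt T)$ regret in the linear threshold model. The bounds hold for every admissible weight vector. LTS runs in polynomial time outside the oracle, and its total number of oracle calls is polylogarithmic in $T$. The first result extends to arbitrary bounded functions of independent Bernoulli base arms.

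## I. Introduction

Whom should a company give free samples to, if it can see who buys and when, but not who persuaded them? Can it learn to choose well with the solver it already has for networks with known weights? These questions belong to online influence maximization. A learner repeatedly selects seed nodes, watches a cascade, and tries to activate as many nodes as possible. Cascades follow the independent cascade (IC) or the linear threshold (LT) model [2]. Fast approximation algorithms exist when the edge weights are known [3], and one would like to use them as oracles.

This is well understood under *edge-level* feedback, where the learner sees the outcome of every edge leaving an active node. Each edge then has its own upper confidence bound, and the vector of these bounds can be given to the oracle [4], [5]. Under *node-level* feedback, the learner sees only activation times. It may learn the joint effect of several edges precisely while knowing little about each one, so its confidence region is an elongated ellipsoid. Existing algorithms handle this with a *pair oracle*, which maximizes over seed sets and over the region simultaneously [7], [8]. No efficient pair oracle is known for general graphs.

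Zhang et al. [8] pose as an open problem whether a standard oracle suffices for $\tilde O(\sqrt T)$ regret. Their conference version claimed such algorithms, but they later withdrew the claim. They also ask to remove their assumption that every node stays inactive with probability at least $\gamma$ when all its in-neighbors are active. Their bound scales with $1/\gamma$, which can be exponential in the in-degree, or infinite.

We solve both problems, starting from the work of Hüyük and Tekin [1] on combinatorial Thompson sampling. Their algorithm passes a sampled parameter vector to an unmodified oracle, and confidence bounds appear only in the analysis. The shape of the confidence region therefore never reaches the oracle, which is what node-level feedback calls for. They also show that occasional observations of every base arm make the problem much easier. We obtain such observations by seeding single nodes for $\tilde O(\sqrt T)$ rounds each.

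Two obstacles remain. The influence is nonlinear in the weights. Moreover, a sample wide enough to be optimistic can leave the set of legal weights, and clipping it can move it along directions that were accurately estimated. We address these obstacles with three devices.

1. We sample in square-root coordinates. In the IC model every sample is then a legal instance, and the normalized influence has second derivatives bounded by an absolute constant.
2. In the LT model, the constraint that incoming weights sum to at most one survives this change of coordinates. We split the reward of a cascade into martingale increments and assign them to nodes. This gives one regression per node, each with a single constraint.
3. We cover all the constrained directions by at most $n+1$ legal points, and randomize only in the other directions.

Section II reviews related work, and Section III formulates the problem. Section IV describes LTS and states its regret bounds. Sections V and VI contain the proofs, and Section VII concludes.

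## II. Related Work

Influence maximization with edge-level feedback is a combinatorial bandit with probabilistically triggered arms. Optimistic algorithms for it are analyzed in [4]–[6], and Thompson sampling with an exact oracle in [1]. With a general approximation oracle, ordinary Thompson sampling can have linear regret [11], although it succeeds for a class of structured oracles [12]. LTS accepts any oracle because it keeps the best of several samples.

Node-level feedback was proposed in [9] without a regret bound. Li et al. [7] obtain square-root regret in the LT model with a pair oracle. They also give an explore-then-commit algorithm for both models, which uses a standard oracle and has worst-case regret of order $T^{2/3}$. To our knowledge, this is the best previous worst-case rate for a general standard oracle. In the IC model, the algorithms of [8] and [10] both give the oracle a confidence region.

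Table I compares the worst-case bounds. The graph-dependent form of the bound in [8] can be smaller than ours when in-degrees are small and $\gamma$ is constant, but it requires the pair oracle.

**Table I. Leading regret terms in the worst case over graphs with $n$ nodes.** The square-root entries for [5], [7] and [8] are as tabulated in [8].

| Publ. | Model | Feedback | Oracle | Regret bound |
|---|---|---|---|---|
| [5] | IC | Edge | Standard | $\tilde O(n^3\sqrt T)$ |
| [1] | IC | Edge | Standard, exact | $\tilde O(n^3\sqrt T)$, Bayesian |
| [7] | IC, LT | Node | Standard | $\tilde O(\mathrm{poly}(n)T^{2/3})$ |
| [7] | LT | Node | Pair | $\tilde O(n^{9/2}\sqrt T)$ |
| [8] | IC | Node | Pair | $\tilde O(n^{7/2}\sqrt T/\gamma)$ |
| **Theorem 1** | IC | Node | Standard | $\tilde O(n^{7/2}\sqrt T)$ |
| **Theorem 2** | LT | Node | Standard | $\tilde O(n^{4}\sqrt T)$ |

Several of our ingredients are known. Single-node seeding is used in [7], [8], and an exploration phase followed by linearization is used for nonlinear bandits in [18]. Gaussian sampling with inflated covariance comes from [13], [14], and the use of several samples from [15]. Replacing an ellipsoid by a polytope with few vertices appears in [16]. We take the self-normalized inequality and determinant-based epochs from [17], and we bound the effect of misspecification as in [21]. The arcsine transformation is the classical variance-stabilizing one [19]. Our splitting of the reward is a Doob decomposition, related to the performance difference identity [20].

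## III. Problem Formulation

The learner knows a directed graph $G=(V,E)$ with $n$ nodes and $m\ge1$ edges, and a horizon $T\ge2$. The graph has no loops, parallel edges or isolated nodes, so $2\le n\le 2m$. Let $E_v$ be the set of edges entering $v$, and let $d_v=|E_v|$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $x_+=\max\{x,0\}$.

### A. Base Arm Outcomes

The base arms are the edges. We use the live-edge form of both models, which gives the same distribution of cascades as their usual form [2]. A weight vector $\theta\in\Theta$ defines a random configuration $X$ as follows.

- **IC model.** Here $\Theta=[0,1]^m$. Each edge $e$ is live independently with probability $\theta_e$.
- **LT model.** Here $\Theta=\{\theta\ge0:\sum_{e\in E_v}\theta_e\le1\text{ for all }v\}$. Each node independently chooses $X_v\in E_v\cup\{\emptyset\}$, with $\mathbb P(X_v=e)=\theta_e$. The chosen edges are live.

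The true vector $\mu\in\Theta$ is unknown and arbitrary. Each round $t$ uses a fresh configuration $X(t)$ drawn under $\mu$.

### B. Super Arms and Reward

The learner selects a seed set $S(t)$ from a family $\mathcal I\subseteq2^V$ that contains all singletons. The usual example is the family of sets with at most $K$ nodes. Let $A_\tau$ be the set of nodes reachable from the seed set through at most $\tau$ live edges, with $A_{-1}=\emptyset$. Let $f_S(X)\in[0,1]$ be the fraction of nodes eventually reached from $S$, and define
$$\rho(S,\theta)=\mathbb E_\theta[f_S(X)],\qquad r(S,\theta)=n\rho(S,\theta).$$

### C. Observation Model

After each round, the learner observes the sequence $A_0\subseteq A_1\subseteq\cdots$. It is not told which edges were live.

### D. Oracle and Regret

A *standard $(\alpha,\beta)$-oracle*, with $\alpha,\beta\in(0,1]$, takes $\theta\in\Theta$ and returns a member of $\mathcal I$. Conditionally on everything before the call, its output $S$ satisfies $\rho(S,\theta)\ge\alpha\max_{S'}\rho(S',\theta)$ with probability at least $\beta$. We assume nothing else about it.

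Let $S^*$ maximize $r(\cdot,\mu)$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\big(\alpha r(S^*,\mu)-r(S(t),\mu)\big)_+\Big].$$
This is at least the $\alpha\beta$-scaled regret used in [7], [8]. For an exact oracle it is the ordinary regret.

## IV. Localized Thompson Sampling

Let $\lambda=1$ in the IC model and $\lambda=n$ in the LT model. Let $P=n$ be the number of singletons, which we call the *probing super arms*. Set
$$L=4\log\frac{4mT}{\beta},\qquad N=\Big\lceil mL^2\sqrt{\lambda T/P}\Big\rceil,\qquad J=\Big\lceil\frac{7L}{\beta}\Big\rceil,\qquad \sigma=7\sqrt{mL^3}.$$
Note that $L\ge8$ and $N\ge64$.

**Probing and coordinates.** LTS first plays each singleton $N$ times. When the seed is $v'$, an edge $(v',v)$ is live exactly when $v\in A_1$. Each edge $e$ thus gets $N$ independent Bernoulli$(\mu_e)$ observations, whose average we denote by $\hat\mu_e$.

LTS then partitions the edges into $q$ blocks of sizes $d_b$. It defines a vector $a_b\in\mathbb R^{d_b}$ for each block, and a map $\theta:\mathbb R^m\to\Theta$.

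- In the IC model there is one block, $a_1=0$, and
$$\theta_e(z)=\sin^2(\hat\phi_e+z_e),\qquad\hat\phi_e=\arcsin\sqrt{\hat\mu_e}.$$
- In the LT model the blocks are the nonempty sets $E_v$. The vector $a_v=(a_e)_{e\in E_v}$ is the projection of $(\sqrt{\hat\mu_e})_{e\in E_v}$ onto the centered ball of radius $1-1/T$, and
$$\theta_e(z)=\frac{(a_e+z_e)^2}{\max\{1,\|a_v+z_v\|^2\}},\qquad e\in E_v.$$

In both models, define
$$Z=\prod_bZ_b,\qquad Z_b=\{z_b:\|a_b\|^2+2\langle a_b,z_b\rangle\le1\}.$$
Each $Z_b$ is a half-space or the whole space.

**Linear model.** Let $c_S^\circ$ and $g_S^\circ$ be the value and the gradient of $z\mapsto\rho(S,\theta(z))$ at zero. Since $\rho$ is affine in each weight,
$$g^\circ_{S,e}=\kappa_e(\rho_S^{e,1}-\rho_S^{e,0}).\tag{1}$$
Here $\rho_S^{e,1}$ and $\rho_S^{e,0}$ are means of $f_S$ under $\theta(0)$ with one outcome forced. In the IC model, $e$ is forced to be live or not live, respectively, and $\kappa_e=\sin2\hat\phi_e$. In the LT model, the head of $e$ is forced to choose $e$ or $\emptyset$, respectively, and $\kappa_e=2a_e$.

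The first time LTS meets $S$, it estimates each of these $2m+1$ means from at least $8mT^2(L+\log|\mathcal I|)$ simulated configurations. It stores the resulting $c_S$ and $g_S$, and defines the score
$$U(S,z)=c_S+\langle g_S,z\rangle.$$

**Responses.** After each round $t>PN$, LTS computes one number $Y_b(t)$ per block. In the IC model,
$$Y_1(t)=f_{S(t)}(X(t))-c_{S(t)}.$$

In the LT model, LTS reads the cascade as a sequence of *trials*. For $\tau=1,2,\ldots$, go through the nodes $v\notin A_{\tau-1}$ in a fixed order. Let $B\subseteq E_v$ be the edges coming from $A_{\tau-1}\setminus A_{\tau-2}$, and let $C\subseteq E_v$ be those coming from $A_{\tau-2}$. If $B$ is nonempty, there is a trial at $v$. Its outcome and its *nominal success probability* are
$$y=\mathbb I\{v\in A_\tau\},\qquad \bar h=\frac{\sum_{e\in B}a_e^2}{1-\sum_{e\in C}a_e^2}.\tag{2}$$
Let $H_j$ be the sequence of outcomes before trial $j$. For $y\in\{0,1\}$, LTS simulates one continuation of the history $(H_j,y)$, in which later trials succeed with their nominal probabilities. Let $\hat W_j^y$ be the final active fraction in this simulation. Then
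$$Y_v(t)=\sum_{\text{trials }j\text{ at }v}(y_j-\bar h_j)(\hat W_j^1-\hat W_j^0).\tag{3}$$

**Sampling.** Write $g_b(t)$ for block $b$ of $g_{S(t)}$, and let
$$M_b(t)=NI+\sum_{PN<i<t}g_b(i)g_b(i)^\top.$$
Let $M(t)$ be the block-diagonal matrix with these blocks. Let $\hat z_b(t)$ be the projection of
$$M_b(t)^{-1}\sum_{PN<i<t}g_b(i)Y_b(i)$$
onto $Z_b$ in the norm $\|\cdot\|_{M_b(t)}$. Put $\omega_b=7\sqrt{d_bL^3}$, so that $\sum_b\omega_b^2=\sigma^2$.

Given the current $M$ and $\hat z$, let $u_b=M_b^{-1}a_b/\|a_b\|_{M_b^{-1}}$, with $u_b=0$ if $a_b=0$. We pad $u_b$ with zeros when we regard it as a vector in $\mathbb R^m$. Let $s_b$ be the largest $s\in[0,\omega_b]$ such that $\hat z_b+su_b\in Z_b$. Define the *anchors* $w^0,\ldots,w^q$ and the covariance $\Sigma$ by
$$w^0=\hat z+\sum_bs_bu_b,\qquad w^b=w^0-2\sigma\sqrt q\,u_b,\qquad\Sigma=M^{-1}-\sum_bu_bu_b^\top.\tag{4}$$
In the IC model every anchor equals $\hat z$, and $\Sigma=M^{-1}$.

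> **Algorithm 1: Localized Thompson Sampling (LTS)**
>
> 1. Play each probing super arm $N$ times, stopping if the horizon is reached. Form the coordinates.
> 2. For $t=PN+1,\ldots,T$:
>    - If $t=PN+1$ or $\det M(t)>2\det M$, start a new *epoch*:
>      - Set $M=M(t)$ and $\hat z=\hat z(t)$, and compute (4).
>      - Repeat $J$ times: draw $\xi\sim\mathcal N(0,\sigma^2\Sigma)$, and for each $k=0,\ldots,q$ record the *candidate* $(\mathrm{Oracle}(\theta(z)),z)$ with $z=w^k+\xi$.
>      - Let $(\tilde S,\tilde z)$ be the candidate of this epoch with the largest score $U$.
>    - Play $S(t)=\tilde S$ and compute the responses $Y_b(t)$.

Apart from the oracle calls, LTS uses $\mathrm{poly}(n,T,1/\beta)$ real-number operations. Below, $C_0$ denotes an absolute constant.

### A. Regret of LTS in the IC Model

**Theorem 1.** *In the IC model, for every $\mu\in[0,1]^m$ and every standard $(\alpha,\beta)$-oracle, LTS makes $O(mL^2/\beta)$ oracle calls and satisfies*
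$$\mathrm{Reg}(T)\le C_0\,nmL^2\sqrt{(n+L)T}.$$

The bound does not involve $\gamma$, and it allows probabilities equal to zero or one. An unknown edge set can therefore be handled by running LTS on the complete graph. After probing, LTS uses only the final size of each cascade.

### B. Regret of LTS in the LT Model

**Theorem 2.** *In the LT model, for every $\mu\in\Theta$ and every standard $(\alpha,\beta)$-oracle, LTS makes $O(nmL^2/\beta)$ oracle calls and satisfies*
$$\mathrm{Reg}(T)\le C_0\,nmL^2\sqrt{(n^2+L)T}.$$

Incoming weights may sum to exactly one. In both theorems, the exponent of $T$ cannot be improved. With an exact oracle, two disjoint edges and a single seed, the problem is a two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt T)$ [23]. We do not claim that the powers of $n$ and $m$ are optimal.

### C. Regret of LTS for General Reward Functions

The IC version of LTS needs no graph structure.

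**Theorem 3.** *Let $X$ consist of $m$ independent Bernoulli base arms with unknown means. Let $\mathcal I$ be finite, and let $f_S:\{0,1\}^m\to[0,1]$, $S\in\mathcal I$, be arbitrary known functions. Suppose that there are $P\le2m$ probing super arms such that each base arm is revealed whenever a designated one of them is played. Suppose also that every round reveals $f_{S(t)}(X(t))$. Then, for every standard $(\alpha,\beta)$-oracle, the IC version of LTS satisfies*
$$\mathbb E\Big[\sum_{t=1}^T\big(\alpha\rho(S^*,\mu)-\rho(S(t),\mu)\big)_+\Big]\le C_0\,mL^2\sqrt{(P+L+\log|\mathcal I|)T}.$$

No monotonicity is assumed. The theorem covers, for instance, reliable routing with end-to-end acknowledgments, when a round can be sacrificed to test a link.

## V. Proof of Theorems 1 and 3

We show that probing yields an accurate linear model, and then analyze sampling in that model. We keep $\lambda$, $q$ and $P$ general, so that everything except Lemma 2 also applies to the LT model.

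### A. Preliminaries

Let $\delta=e^{-L}$. If $PN\ge T$, the normalized regret is at most $PN\le P+mL^2\sqrt{\lambda PT}$, and all three theorems hold. We therefore assume $PN<T$.

We may suppose that $(c_S,g_S)$ is simulated for all $S\in\mathcal I$ immediately after probing, since this does not change the law of the algorithm. Let $\mathcal F_t$ contain this table and everything up to and including the choice of $S(t)$.

Let $\mathcal G$ be the event that, for all $e$ and $S$,
$$\big(\arcsin\sqrt{\hat\mu_e}-\arcsin\sqrt{\mu_e}\big)^2\le\frac LN,\qquad|c_S-c_S^\circ|\le\frac1T,\qquad\|g_S-g_S^\circ\|\le\frac1T.$$
This event is determined before round $PN+1$. On it,
$$|U(S,z)-c_S^\circ-\langle g_S^\circ,z\rangle|\le(1+\|z\|)/T\le\|z\|^2+2/T.\tag{5}$$

We will show that the following conditions hold on $\mathcal G$.

- **(C1)** There is $z^*\in Z$ with $\theta(z^*)=\mu$ and $\|z_b^*\|^2\le4d_bL/N$ for all $b$. Moreover, $\|g_{S,b}\|\le3$ for all $S$ and $b$.
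- **(C2)** For all $S\in\mathcal I$ and $z\in Z$,
$$|\rho(S,\theta(z))-U(S,z)|\le6\lambda\|z\|^2+2/T.$$
- **(C3)** For all $b$ and $t>PN$, we have $|Y_b(t)|\le L$ and
$$\big|\mathbb E[Y_b(t)\mid\mathcal F_t]-\langle g_b(t),z_b^*\rangle\big|\le100\sqrt{d_b/T}.$$

### B. Facts and Lemmas

**Fact 1** ([22]). *Let $\hat p$ be the average of $s$ i.i.d. variables in $[0,1]$ with mean $p$. For $x>0$, we have $\mathbb P(s\,\mathrm{kl}(\hat p,p)>x)\le2e^{-x}$ and $\mathbb P(|\hat p-p|>x)\le2e^{-2sx^2}$, where $\mathrm{kl}$ is the Bernoulli relative entropy.*

**Fact 2** (Theorem 1 in [17]). *Let $g_t$ be an $\mathcal F_t$-measurable vector. Let $\eta_t$ be $\mathcal F_{t+1}$-measurable and conditionally $R$-sub-Gaussian given $\mathcal F_t$. Put $M(t)=NI+\sum_{i<t}g_ig_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i<t}\eta_ig_i\Big\|_{M(t)^{-1}}^2\le R^2\big(\log\det(M(t)/N)+2\log(1/\delta)\big).$$

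**Fact 3** (Gaussian tails; see [24]). *Let $\zeta$ be standard Gaussian in $\mathbb R^m$, let $p$ be a unit vector, and let $x>0$. Then*
$$\mathbb P(\langle p,\zeta\rangle\ge1)>0.15,\qquad\mathbb P(\langle p,\zeta\rangle>\sqrt{2x})\le e^{-x},\qquad\mathbb P(\|\zeta\|>\sqrt m+\sqrt{2x})\le e^{-x}.$$

**Lemma 1.** $\mathbb P(\neg\mathcal G)\le8m\delta$.

*Proof.* Let $p=\sin^2\phi$ and $p'=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. Jensen's inequality and $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$ give
$$\mathrm{kl}(p,p')\ge-2\log\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)=-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2.$$
By Fact 1, the first requirement of $\mathcal G$ fails with probability at most $2m\delta$.

Also by Fact 1, each simulated mean has error above $1/(4T\sqrt m)$ with probability at most $2\delta/|\mathcal I|$. There are at most $3m|\mathcal I|$ such means. If none has so large an error, then (1) and $|\kappa_e|\le2$ give the other two requirements. ∎

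**Lemma 2.** *In the settings of Theorems 1 and 3, conditions (C1)–(C3) hold on $\mathcal G$.*

*Proof.* Fix $S$ and $z$. Consider the unit vector
$$\Psi(s)=\bigotimes_e\big(\cos(\hat\phi_e+sz_e),\ \sin(\hat\phi_e+sz_e)\big),$$
indexed by the configurations in $\{0,1\}^m$. Its squared entries are the configuration probabilities under $\theta(sz)$. Let $F$ be the diagonal matrix with entries $f_S-1/2$, whose operator norm is at most $1/2$. Then
$$\varphi(s):=\rho(S,\theta(sz))=\tfrac12+\langle\Psi,F\Psi\rangle.$$

Let $\Psi_e$ be obtained from $\Psi$ by replacing the factor $(\cos,\sin)$ of $e$ with $(-\sin,\cos)$. Let $\Psi_{ee'}$ be obtained by making this replacement in two factors. The vectors $\Psi$, $\Psi_e$ and $\Psi_{ee'}$, $e<e'$, are orthonormal, and
$$\Psi'=\sum_ez_e\Psi_e,\qquad\Psi''=-\|z\|^2\Psi+2\sum_{e<e'}z_ez_{e'}\Psi_{ee'}.$$
Hence $\|\Psi'\|=\|z\|$ and $\|\Psi''\|\le\sqrt3\|z\|^2$. It follows that
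$$|\varphi'|=2|\langle\Psi',F\Psi\rangle|\le\|z\|,\qquad|\varphi''|=2|\langle\Psi',F\Psi'\rangle+\langle\Psi'',F\Psi\rangle|\le(1+\sqrt3)\|z\|^2.$$
The first inequality gives $\|g_S^\circ\|\le1$, and so $\|g_S\|\le3$. The second, with Taylor's theorem and (5), gives (C2).

Take $z_e^*=\arcsin\sqrt{\mu_e}-\hat\phi_e$. Then $\theta(z^*)=\mu$ and $\|z^*\|^2\le mL/N$, which completes (C1).

Finally, $|Y_1(t)|\le1$, and the bias in (C3) equals $\rho(S(t),\mu)-U(S(t),z^*)$. By (C2) and $P\le2m$, its magnitude is at most
$$\frac{6mL}N+\frac2T\le\frac6L\sqrt{\frac PT}+\frac2T\le100\sqrt{\frac mT}.\qquad∎$$

**Lemma 3.** *For all $b$ and $t\le T+1$, we have $\log\det(M_b(t)/N)\le d_bL$. There are at most $2mL$ epochs. If (C1) holds and $M^{[t]}$ denotes the matrix of the epoch containing $t$, then*
$$\sum_{t>PN}\|g_{S(t)}\|_{(M^{[t]})^{-1}}\le2\sqrt{mLT}.$$

*Proof.* Every stored coordinate satisfies $|g_{S,e}|\le2$. The eigenvalues of $M_b(t)/N$ are therefore at most $1+4mT/N\le e^L$, which proves the first claim. The determinant more than doubles between the starts of consecutive epochs, so there are at most $1+mL/\log2\le2mL$ epochs.

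We have $M(t)\succeq M^{[t]}$ and $\det M(t)\le2\det M^{[t]}$. The generalized eigenvalues of this pair are at least one and have product at most two. Thus $M(t)\preceq2M^{[t]}$.

Under (C1), the numbers $x_{b,t}=\|g_b(t)\|^2_{M_b(t)^{-1}}$ are at most $9/N\le1$. Using $x\le2\log(1+x)$ on $[0,1]$ and $\det M_b(t+1)=(1+x_{b,t})\det M_b(t)$, we get
$$\sum_{t>PN}\|g_{S(t)}\|^2_{(M^{[t]})^{-1}}\le2\sum_{b,t}x_{b,t}\le4\sum_b\log\det(M_b(T+1)/N)\le4mL.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4.** *Condition on probing data and a table for which (C1) and (C3) hold. With probability at least $1-q\delta$, for every $t>PN$,*
$$\|\hat z_b(t)-z_b^*\|_{M_b(t)}\le\omega_b\quad\text{for all }b.\tag{6}$$

*Proof.* Fix $b$ and write $Y_b(i)=\langle g_b(i),z_b^*\rangle+\epsilon_i+\eta_i$, where $\epsilon_i$ is the bias in (C3). The noise $\eta_i$ is conditionally centered and has range at most $2L$, so it is conditionally $L$-sub-Gaussian. Before projection, the estimation error equals
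$$M_b(t)^{-1}\Big(\sum_i\eta_ig_b(i)+\sum_i\epsilon_ig_b(i)-Nz_b^*\Big).$$
We bound the $M_b(t)^{-1}$-norms of the three terms in parentheses.

- By Fact 2 and Lemma 3, the first is at most $\sqrt{3d_bL^3}$ for all $t$, with probability at least $1-\delta$.
- Let $\Gamma$ have rows $g_b(i)^\top$. Since $\Gamma(NI+\Gamma^\top\Gamma)^{-1}\Gamma^\top\preceq I$, the second is at most $(\sum_i\epsilon_i^2)^{1/2}\le100\sqrt{d_b}$.
- The third is at most $\sqrt N\|z_b^*\|\le2\sqrt{d_bL}$.

As $L\ge8$, their sum is at most $\omega_b$. Projection onto the convex set $Z_b$, which contains $z_b^*$, cannot increase the error. A union bound over the blocks completes the proof. ∎

**Lemma 5.** *In every epoch, $w^k+\xi\in Z$ almost surely for all $k$. Suppose that $z^*\in Z$ and that (6) holds at the start of the epoch. Then $\|w^k-z^*\|_M\le4\sigma\sqrt q$ for all $k$. Moreover, for every $g\in\mathbb R^m$ there is an index $k$, not depending on $\xi$, such that*
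$$\mathbb P_\xi\big(\langle g,w^k+\xi\rangle\ge\langle g,z^*\rangle\big)\ge0.15.$$

*Proof.* Since $M$ is block diagonal, the nonzero vectors $M^{1/2}u_b$ are orthonormal. Let $\Pi$ be the orthogonal projector onto the complement of their span. Then $\Sigma=M^{-1/2}\Pi M^{-1/2}$, so we may write $\xi=\sigma M^{-1/2}\Pi\zeta$ with $\zeta$ standard Gaussian.

The vector $M_b^{-1/2}a_b$ is a multiple of $M_b^{1/2}u_b$. Therefore
$$\langle a_b,x_b\rangle=0\quad\text{for all }b\text{ and all }x\text{ in the range of }M^{-1/2}\Pi.\tag{7}$$
We have $w^0\in Z$ by construction, and $w^b\in Z$ because $\langle a_b,u_b\rangle\ge0$. By (7), adding $\xi$ preserves membership in $Z$.

Under (6), both $\|\hat z-z^*\|_M$ and $\|w^0-\hat z\|_M$ are at most $\sigma$. Hence $\|w^k-z^*\|_M\le2\sigma+2\sigma\sqrt q\le4\sigma\sqrt q$.

For the last claim, decompose
$$z^*-\hat z=\sum_bs_b^*u_b+x,\qquad s_b^*=\langle u_b,M(z^*-\hat z)\rangle,\qquad x=M^{-1/2}\Pi M^{1/2}(z^*-\hat z).$$
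Then $|s_b^*|\le\omega_b$ and $\|x\|_M\le\sigma$. By (7), $z^*-x\in Z$, so the definition of $s_b$ gives $s_b^*\le s_b$. The nonnegative numbers $s_b-s_b^*$ sum to at most $2\sum_b\omega_b\le2\sigma\sqrt q$. Consequently,
$$z^*-x=w^0-\sum_b(s_b-s_b^*)u_b$$
is a convex combination of the anchors. Some anchor thus satisfies $\langle g,w^k\rangle\ge\langle g,z^*\rangle-\langle g,x\rangle$. Finally,
$$\langle g,x\rangle=\langle\Pi M^{-1/2}g,M^{1/2}x\rangle\le\sigma\|\Pi M^{-1/2}g\|.$$
The right side is the standard deviation of the centered Gaussian variable $\langle g,\xi\rangle$. If it is zero, the claimed event is certain. Otherwise, apply Fact 3. ∎

### C. Main Part of the Proof

Assume that (C1)–(C3) hold on $\mathcal G$. Let $\mathcal E$ be the event that $\mathcal G$ holds, that (6) holds at all times, and that every epoch has the following two properties.

- **(E1)** Each of its samples satisfies $\|\xi\|_M\le\sigma(\sqrt m+\sqrt{2L})$ and, for all $S\in\mathcal I$,
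$$\langle g_S,\xi\rangle\le\sigma\sqrt{2(L+\log|\mathcal I|)}\,\|g_S\|_{M^{-1}}.$$
- **(E2)** One of its candidates $(S',z')$ satisfies both $U(S^*,z')\ge U(S^*,z^*)$ and $\rho(S',\theta(z'))\ge\alpha\rho(S^*,\theta(z'))$.

Write $R_t=(\alpha\rho(S^*,\mu)-\rho(S(t),\mu))_+\in[0,1]$. We decompose the normalized regret as
$$\mathbb E\sum_{t=1}^TR_t\le PN+T\,\mathbb P(\neg\mathcal E)+\mathbb E\Big[\mathbb I\{\mathcal E\}\sum_{t>PN}R_t\Big].\tag{8}$$

*1) Bounding the failure term.* Condition on the past at the start of an epoch. By Fact 3, $\Sigma\preceq M^{-1}$ and a union bound, (E1) fails with probability at most $2J\delta$.

If $\mathcal G$ and (6) hold at that time, apply Lemma 5 with $g=g_{S^*}$. Each of the $J$ repetitions produces a candidate as in (E2) with conditional probability at least $0.15\beta$. Thus (E2) fails with probability at most $(1-0.15\beta)^J\le\delta$.

Together with Lemmas 1, 3 and 4 and $q\le m$, this gives
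$$\mathbb P(\neg\mathcal E)\le\big(9m+2mL(2J+1)\big)\delta\le31mL^2\delta/\beta\le2/T.$$

*2) Bounding the regret on $\mathcal E$.* Since $M\succeq NI$, every candidate point $z=w^k+\xi$ satisfies
$$
\begin{aligned}
\sqrt N\|z\|&\le\sqrt N\|z^*\|+\|w^k-z^*\|_M+\|\xi\|_M\\
&\le2\sqrt{mL}+4\sigma\sqrt q+\sigma(\sqrt m+\sqrt{2L})\le4\sigma\sqrt{mL}.
\end{aligned}
$$
The same bound holds for $z^*$, and all these points lie in $Z$. At each of them, the error in (C2) is therefore at most
$$\varepsilon=96\lambda\sigma^2mL/N+2/T.$$

Consider an epoch with selected candidate $(\tilde S,\tilde z)$, and take $(S',z')$ from (E2). Then
$$
\begin{aligned}
U(\tilde S,\tilde z)&\ge U(S',z')\ge\rho(S',\theta(z'))-\varepsilon\ge\alpha\rho(S^*,\theta(z'))-\varepsilon\\
&\ge\alpha U(S^*,z')-2\varepsilon\ge\alpha U(S^*,z^*)-2\varepsilon\ge\alpha\rho(S^*,\mu)-3\varepsilon.
\end{aligned}
$$
Also $\rho(\tilde S,\mu)\ge U(\tilde S,z^*)-\varepsilon$. Subtracting, and using Lemma 5 and (E1), we obtain
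$$
\begin{aligned}
\alpha\rho(S^*,\mu)-\rho(\tilde S,\mu)&\le\langle g_{\tilde S},\tilde z-z^*\rangle+4\varepsilon\\
&\le\sigma\Big(4\sqrt q+\sqrt{2(L+\log|\mathcal I|)}\Big)\|g_{\tilde S}\|_{M^{-1}}+4\varepsilon.
\end{aligned}
$$
The last expression is nonnegative, so it bounds $R_t$ throughout the epoch. By Lemma 3,
$$\sum_{t>PN}R_t\le2\sigma\sqrt{mLT}\Big(4\sqrt q+\sqrt{2(L+\log|\mathcal I|)}\Big)+4T\varepsilon.$$

*3) Summing the terms.* We have $\sigma\sqrt{mL}=7mL^2$. By the choice of $N$, both $PN$ and $T\varepsilon$ are $O(mL^2\sqrt{\lambda PT})$. Substituting into (8) yields
$$\mathbb E\sum_{t=1}^TR_t=O\Big(mL^2\sqrt{(\lambda P+q+L+\log|\mathcal I|)T}\Big).\tag{9}$$
By Lemma 3, the number of oracle calls is always at most
$$2mLJ(q+1)=O(qmL^2/\beta).\tag{10}$$

Lemma 2 lets us apply these bounds with $\lambda=q=1$, which proves Theorem 3. For Theorem 1, use $P=n$ and $\log|\mathcal I|\le n$, and multiply (9) by $n$. ∎

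## VI. Proof of Theorem 2

It remains to verify (C1)–(C3) in the LT model. The main point is that the mean of $Y_v$ depends, to first order, only on the weights entering $v$.

### A. Preliminaries

Fix $S\in\mathcal I$ and $z\in Z$. Sums and products over nodes range over those with $d_v\ge1$. Let $\bar\nu_v$ and $\nu_v$ be the laws of $X_v$ under $\theta(0)$ and $\theta(z)$, and put $\Delta_v=\nu_v-\bar\nu_v$. Then
$$\bar\nu_v(e)=a_e^2,\qquad\bar\nu_v(\emptyset)=1-\|a_v\|^2\ge1/T.$$

Let $\ell_v$ be the signed measure with mass $2a_ez_e$ at each $e\in E_v$ and mass $-2\langle a_v,z_v\rangle$ at $\emptyset$. We write $\|\cdot\|_1$ for total absolute mass. The subscript $-v$ denotes the product over all nodes other than $v$. By (1),
$$\int f_S\,d(\ell_v\otimes\bar\nu_{-v})=\langle g^\circ_{S,v},z_v\rangle.\tag{11}$$
We will use that the $\|\cdot\|_1$-distance between two product laws is at most the sum of the distances between their factors.

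For a trial history $H$, let $W(H)\in[0,1]$ be the expected final active fraction when all remaining trials succeed with their nominal probabilities. The denominators in (2) are at least $1/T$, so $W$ is defined for every history. Define
$$\psi_v=\sum_{\text{trials }j\text{ at }v}(y_j-\bar h_j)\big(W(H_j,1)-W(H_j,0)\big).$$
This is a function of the configuration $X$. It equals the conditional mean of the response (3) given $X$.

### B. Facts and Lemmas

**Lemma 6.** *For $z\in Z$, we have $\|\Delta_v\|_1\le4\|z_v\|$ and $\|\Delta_v-\ell_v\|_1\le4\|z_v\|^2$. Moreover,*
$$|\rho(S,\theta(z))-c_S^\circ-\langle g_S^\circ,z\rangle|\le5n\|z\|^2.$$

*Proof.* Let $x=a_v+z_v$, and let $x'$ be its projection onto the unit ball. Then $\theta_e(z)=(x_e')^2$, and
$$\sum_{e\in E_v}|(x'_e)^2-a_e^2|\le\|x'-a_v\|\,\|x'+a_v\|\le2\|z_v\|.$$
Since $z_v\in Z_v$, we have $\|x\|^2\le1+\|z_v\|^2$. Hence
$$\sum_{e\in E_v}|(x'_e)^2-a_e^2-2a_ez_e|\le\sum_{e\in E_v}|(x_e')^2-x_e^2|+\|z_v\|^2=(\|x\|^2-1)_++\|z_v\|^2\le2\|z_v\|^2.$$
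Both $\Delta_v$ and $\ell_v$ have total mass zero, so including the point $\emptyset$ at most doubles these sums. This proves the first two claims.

For the third, change the factors one at a time:
$$\rho(S,\theta(z))-c_S^\circ=\sum_v\int(f_S-\tfrac12)\,d\Big(\bigotimes_{v'<v}\nu_{v'}\otimes\Delta_v\otimes\bigotimes_{v'>v}\bar\nu_{v'}\Big).$$
In each term, replace $\nu_{v'}$ by $\bar\nu_{v'}$, and then $\Delta_v$ by $\ell_v$. By (11), the resulting sum is $\langle g_S^\circ,z\rangle$. The total error is at most
$$\frac12\sum_{v'<v}\|\Delta_{v'}\|_1\|\Delta_v\|_1+\frac12\sum_v\|\Delta_v-\ell_v\|_1\le4\Big(\sum_v\|z_v\|\Big)^2+2\|z\|^2\le5n\|z\|^2.\qquad∎$$

**Lemma 7.** *The following statements hold.*

1. *$\sum_v\psi_v=f_S-c_S^\circ$ for every configuration.*
2. *$\psi_v$ has mean zero under every product law whose factor at $v$ is $\bar\nu_v$.*
3. *$|\psi_v|\le L$ and $|Y_v|\le L$.*

*Proof.* A trial at $v$ asks whether $X_v\in B$, and the past outcomes determine which trial comes next. The configurations consistent with a history form a product set. At the node $v$ of the next trial, the factor of this set is $\{X_v\notin C\}$. Under any product law whose factor at $v$ is $\bar\nu_v$, that trial therefore succeeds with conditional probability
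$$\bar\nu_v(B)/(1-\bar\nu_v(C))=\bar h.$$
Under such a law, $\psi_v$ is a sum of at most $m$ bounded martingale differences. This proves the second statement. It also shows that $W$ equals $c_S^\circ$ on the empty history.

By definition, $W(H_j)=\bar h_jW(H_j,1)+(1-\bar h_j)W(H_j,0)$. The summand for trial $j$ thus equals $W(H_j,y_j)-W(H_j)$. The sum over all trials telescopes, and $W$ equals $f_S$ on a complete history. This proves the first statement.

For the third, at most one trial at $v$ succeeds. Both $|\psi_v|$ and $|Y_v|$ are therefore at most $1+\sum_j\bar h_j$, where the sum is over the trials at $v$. The factors
$$1-\bar h=\frac{1-\bar\nu_v(C\cup B)}{1-\bar\nu_v(C)}$$
telescope over these trials, so their product is at least $\bar\nu_v(\emptyset)\ge1/T$. Hence $\sum_j\bar h_j\le\log T$, and $1+\log T\le L$. ∎

**Lemma 8.** *For $z\in Z$,*
$$\big|\mathbb E_{\theta(z)}[\psi_v]-\langle g^\circ_{S,v},z_v\rangle\big|\le16L\sqrt n\,\|z_v\|\,\|z\|.$$

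*Proof.* Let $v'\ne v$. By Lemma 7(2), $\int\psi_{v'}\,d(\pi\otimes\bar\nu_{-v})=0$ for every law $\pi$ of $X_v$. By linearity, the same holds for the signed measure $\pi=\ell_v$. Since $\ell_v$ has total mass zero, Lemma 7(1) and (11) give
$$\int\psi_v\,d(\ell_v\otimes\bar\nu_{-v})=\langle g^\circ_{S,v},z_v\rangle.$$
Lemma 7(2) also gives $\int\psi_v\,d(\bar\nu_v\otimes\nu_{-v})=0$, and so
$$\mathbb E_{\theta(z)}[\psi_v]=\int\psi_v\,d(\Delta_v\otimes\nu_{-v}).$$
By Lemmas 6 and 7(3), the two displayed integrals differ by at most
$$L\Big(\|\Delta_v\|_1\sum_{v'\ne v}\|\Delta_{v'}\|_1+\|\Delta_v-\ell_v\|_1\Big)\le16L\|z_v\|\sum_{v'}\|z_{v'}\|\le16L\sqrt n\,\|z_v\|\,\|z\|.\qquad∎$$

### C. Main Part of the Proof

Assume that $\mathcal G$ holds.

*1) Verifying (C1).* Let $x_v^*=(\sqrt{\mu_e})_{e\in E_v}$ and $z_v^*=x_v^*-a_v$. Since $\|x_v^*\|\le1$, we have $\theta(z^*)=\mu$. Also $z^*\in Z$, because
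$$\|a_v\|^2+2\langle a_v,z_v^*\rangle=\|x_v^*\|^2-\|z_v^*\|^2\le1.$$
The sine is $1$-Lipschitz, so $|\sqrt{\hat\mu_e}-\sqrt{\mu_e}|\le\sqrt{L/N}$ on $\mathcal G$. Projection onto the ball of radius $1-1/T$ is nonexpansive, and it moves $x_v^*$ by at most $1/T$. As $N\le T$,
$$\|z_v^*\|\le\sqrt{d_vL/N}+1/T\le2\sqrt{d_vL/N}.$$
Finally, (1) gives $\|g^\circ_{S,v}\|\le2\|a_v\|\le2$, and hence $\|g_{S,v}\|\le3$.

*2) Verifying (C2).* Lemma 6 and (5) bound the error by $(5n+1)\|z\|^2+2/T\le6\lambda\|z\|^2+2/T$.

*3) Verifying (C3).* Lemma 7(3) gives $|Y_v(t)|\le L$. With $S=S(t)$, we have $\mathbb E[Y_v(t)\mid\mathcal F_t]=\mathbb E_\mu[\psi_v]$. Apply Lemma 8 at $z^*$, and then replace $g_S^\circ$ by $g_S$. Using $N\ge mL^2\sqrt T$, $n\le2m$ and $\|z_v^*\|\le2$, we bound the bias by
$$\frac{64L^2\sqrt{nmd_v}}N+\frac2T\le64\sqrt{\frac{2d_v}T}+\frac2T\le100\sqrt{\frac{d_v}T}.$$

Thus (9) and (10) apply with $\lambda=P=n$, $q\le n$ and $\log|\mathcal I|\le n$. Multiplying (9) by $n$ proves Theorem 2. ∎

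## VII. Conclusion

We showed that a standard offline oracle suffices for $\tilde O(\sqrt T)$ regret in influence maximization with node-level feedback. The result holds (i) in the IC model for arbitrary edge probabilities, (ii) in the LT model for arbitrary admissible weights, and (iii) for any bounded reward function of independent Bernoulli base arms that can be probed. It answers the two questions of [8] on the oracle and on the parameter $\gamma$. The optimal dependence on the size of the graph remains open.
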